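# Extreme liftings of mixing inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a mixing inequality, we study the coefficients that integer variables can receive in the mixed integer infinite group relaxation. For every number $n$ of rows, and every right-hand side with distinct nonzero fractional parts, we construct an extreme inequality whose continuous part is the mixing inequality. Each coefficient is computed with $O(n^2)$ arithmetic and rounding operations. For two rows, and more generally for every Type 3 triangle, we describe all minimal liftings: they correspond to self-dual upper sets of a cube that satisfy three explicit conditions. These conditions are vacuous for the right-hand side $(1/3,2/3)$. In that case we characterize the extreme liftings and identify those defined on a regular grid with tilings of a hexagon. We also show that, in that case, the lifting of Dey and Wolsey is optimal for the volume criterion.

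**Keywords:** mixed integer programs, mixing inequalities, infinite group relaxations, lifting, plane partitions.

## 1 Introduction

To use a mixing inequality as a cut for a simplex tableau, one must choose coefficients for the nonbasic integer variables. The trivial fill-in is one choice, but it is not minimal even for two rows. Dey and Wolsey [11] found an extreme choice for two rows by lifting one carefully selected variable and filling in the others. We ask how special their function is. Does it have an analogue for more rows? For two rows, what are all the other choices, and is any of them stronger? We first fix notation and review related work.

Let $I^n=\mathbb R^n/\mathbb Z^n$. We identify functions on $I^n$ with $\mathbb Z^n$-periodic functions on $\mathbb R^n$. For $r\notin\mathbb Z^n$, the infinite group relaxation $MI(I^n,\mathbb R^n,r)$ of Gomory and Johnson [14], [18] consists of the finitely supported $x:I^n\to\mathbb Z_+$ and $y:\mathbb R^n\to\mathbb R_+$ with
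$$\sum_u u\,x(u)+\sum_w w\,y(w)\equiv r \pmod{\mathbb Z^n}.$$
A pair $(\phi,\pi)$ of nonnegative functions is *valid* if $\sum\phi(u)x(u)+\sum\pi(w)y(w)\ge1$ on this set. A valid pair is *minimal* if no other valid pair lies below it. It is *extreme* if it is not the midpoint of two distinct valid pairs. The same terms apply to $\pi$ alone for the continuous relaxation, in which $x=0$. We call $\phi$ a *minimal* (*extreme*) *lifting* of $\pi$ if $(\phi,\pi)$ is minimal (extreme).

Mixing inequalities are due to Günlük and Pochet [15]. Dash and Günlük [9] bounded their MIR rank and derived them by MIR cutting-plane proofs of polynomial length. That work and [19] also use mixing to obtain cuts for general mixed integer sets. Efficiently computable minimal functions in any dimension arise from sequential merges [10] and from generalized cross-polytopes [6].

The two-row mixing inequality corresponds to a Type 3 triangle, whose minimal lifting is not unique [12]. Basu, Dey and Paat [4] gave a sufficient condition under which lifting one variable of such a triangle determines all other coefficients, and recovered the two-row result from it. We know of no explicit extreme lifting of the general mixing inequality for $n\ge3$. We also know of no description of all minimal liftings of a Type 3 triangle.

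Section 2 collects preliminaries. Section 3 gives the extreme lifting for $n$ rows (Theorem 6), which reduces to the function of [11] where that function is defined. Section 4 describes all minimal liftings of a Type 3 triangle (Theorem 13). Section 5 treats the triangles for which the description is simplest. For these we determine the extreme liftings and the strongest lifting.

## 2 Basics of Minimal Liftings

### 2.1 Simplices

A function $\phi$ on $I^n$ is *symmetric* if $\phi(u)+\phi(r-u)=1$ for all $u$.

**Theorem 1** ([18])**.** *If $(\phi,\pi)$ is minimal, then $\phi$ is subadditive and symmetric, and $\pi(w)=\lim_{h\downarrow0}\phi(hw)/h$.*

Throughout, $\pi$ satisfies the following assumption.

**(S)** $\pi(w)=\max_{0\le i\le n}c^i\cdot w$, and $P=\{w\mid\pi(w)\le1\}$ is a simplex with no point of $r+\mathbb Z^n$ in its interior. There are affinely independent points $v^0,\dots,v^n\in r+\mathbb Z^n$ with $v^i$ in the relative interior of the facet $c^i\cdot w=1$.

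Let $\Phi(\pi)$ be the set of minimal liftings of $\pi$. The following facts are standard in substance (see [7], [12]).

**Proposition 2.** *Assume (S).*

1. *$\pi$ is minimal and extreme for the continuous relaxation.*
2. *A function $\phi:I^n\to\mathbb R$ belongs to $\Phi(\pi)$ if and only if it is subadditive, symmetric and satisfies $\phi\le\pi$.*
3. *The extreme liftings are the extreme points of the convex set $\Phi(\pi)$.*
4. *If $\phi\in\Phi(\pi)$ is piecewise linear with gradients among $c^0,\dots,c^n$, then it is an extreme lifting.*

*Proof.* 1. Sublinearity gives validity. Let $\pi'$ be valid and at most $1$ at the vertices of $P$. If $w$ lies in the cone over facet $i$, then so does $v^i-\epsilon w$ for small $\epsilon>0$. Writing this point in terms of the vertices of that facet gives $\epsilon\pi'(w)+1-\epsilon\pi(w)\ge1$. Hence $\pi'\ge\pi$, and $\pi$ is minimal.

Now suppose that $\pi$ is the midpoint of valid functions $\pi'$ and $\pi''$. Both are tight at the $n+1$ linearly independent solutions given by the barycentric coordinates of the $v^i$. So both equal $1$ at the vertices. Both are therefore at least $\pi$, and hence equal to $\pi$.

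2. Necessity follows from Theorem 1 and $\phi(w)\le k\phi(w/k)$. Conversely, such a $\phi$ is bounded, so $k\phi(u)\ge\phi(ku)$ gives $\phi\ge0$. Then $\phi(0)=0$ and $\phi(r)=1$, and the pair is valid by subadditivity. Symmetry prevents any decrease of $\phi$, and part 1 prevents any decrease of $\pi$.

3. If a minimal pair is the midpoint of two valid pairs, both are minimal. By part 1, both have continuous part $\pi$.

4. Every $\phi'\in\Phi(\pi)$ satisfies $\phi'(u+w)-\phi'(u)\le\pi(w)$. So $\phi'$ is Lipschitz, and its gradient lies almost everywhere in the simplex with vertices $c^i$. Two such functions with midpoint $\phi$ have equal gradients almost everywhere, and both vanish at $0$. ∎

### 2.2 The mixing inequality

Let $0=r_0<r_1<\dots<r_n<1$, and put
$$\delta_0=1-r_n,\qquad \delta_i=r_i-r_{i-1}\quad(1\le i\le n),\qquad D=\sum_{i=1}^n\delta_i(1-r_i).$$
For $w\in\mathbb R^n$ we set $w_0=0$ and $\delta\cdot w=\sum_i\delta_iw_i$. Note that $\sum_{i=0}^n\delta_i=1$ and $D=r_n-\delta\cdot r$.

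**Definition 3** (Mixing inequality [15])**.** *For the set defined by $z_i+y_0-y_i=r_i$ $(1\le i\le n)$, $z\in\mathbb Z^n$ and $y\ge0$, the mixing inequality is $\sum_{i=0}^n\delta_iy_i\ge D$. Its extension to all continuous columns and its trivial fill-in are*
$$\pi^{\rm MIX}(w)=\frac1D\Big(\max_{0\le i\le n}w_i-\delta\cdot w\Big),\qquad \phi^{\rm MIX}(u)=\min_{z\in\mathbb Z^n}\pi^{\rm MIX}(u+z).$$

This is the type 1 inequality of [15] written in slack variables. A type 2 inequality takes the same form, with one row fewer, after its first row is subtracted from the others.

The function $\pi^{\rm MIX}$ is valid by [15]. It satisfies (S) with $v^s=r-\sum_{i>s}e_i$, because the maximum is attained only at index $s$ and $\pi^{\rm MIX}(v^s)=1$.

## 3 Strengthening Mixing Inequalities with $n$ Rows

We replace the maximum in $\pi^{\rm MIX}$ by a triangular array of two-variable operations. The operations make the result periodic and symmetric while keeping it subadditive.

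### 3.1 A rounded maximum

**Definition 4** (Rounded maximum)**.** *Given real numbers $\Delta>0$ and $0<\mu\le m$, let*
$$N=\max\{2,\lceil m/\mu\rceil\},\qquad A=\frac{N\mu-m}{N-1},\qquad B=\frac{m-\mu}{N-1}.$$
*For $i\in\mathbb Z$ let $\alpha_i=i\Delta/N$ and $\beta_i=-A\lfloor i/N\rfloor-Bi$. Define*
$$R(\xi,\eta)=\min_{i\in\mathbb Z}\max\{\xi+\alpha_i,\ \eta+\beta_i\}.$$

Observe that $A,B\ge0$, $A+B=\mu$ and $A+NB=m$. Up to a linear term, $R(0,\cdot)$ is a two-slope function obtained by rounding twice, as in the two-step MIR inequalities of [8].

**Lemma 5.**

1. *$R$ is nondecreasing and subadditive, and $R(\xi,\eta)\le\max\{\xi,\eta\}$.*
2. *$R(\xi+s,\eta+s)=R(\xi,\eta)+s$ for all real $s$, and $R(\xi+\Delta,\eta-m)=R(\xi,\eta)$.*
3. *$R(\xi,\eta)=\min\{\xi+\alpha_{i+1},\eta+\beta_i\}$, where $i$ is the largest index with $\xi+\alpha_i\le\eta+\beta_i$.*
4. *$R(\xi,\eta)+R(-\xi,\ \Delta+m-\mu-\eta)=\Delta$.*

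*Proof.* The sequence $\alpha$ is additive and increasing. The sequence $\beta$ is subadditive and nonincreasing. Also $\alpha_0=\beta_0=0$, $\alpha_{i+N}=\alpha_i+\Delta$ and $\beta_{i+N}=\beta_i-m$. Parts 1 and 2 follow.

For any $i$ and $l$ we have $\max\{\xi+\alpha_l,\eta+\beta_l\}\ge\min\{\xi+\alpha_{i+1},\eta+\beta_i\}$, as one sees by considering $l>i$ and $l\le i$ separately. For the index $i$ in part 3, equality holds at $l=i$ or at $l=i+1$. This proves part 3, and also that
$$R(\xi,\eta)=\max_i\min\{\xi+\alpha_{i+1},\eta+\beta_i\}.\tag{1}$$

Since $\lfloor l/N\rfloor+\lfloor(-1-l)/N\rfloor=-1$, we have $\beta_l+\beta_{-1-l}=\mu$. Substituting $i=-1-l$ in (1) gives
$$R(-\xi,-\mu-\eta)=\max_l\min\{-\xi-\alpha_l,\,-\eta-\beta_l\}=-R(\xi,\eta).$$
By part 2, $R(-\xi,\Delta+m-\mu-\eta)=\Delta+R(-\xi,-\mu-\eta)$. Part 4 follows. ∎

For $0\le p<N$ we have $\alpha_{Nz+p}-\beta_{Nz+p}=z(m+\Delta)+p(B+\Delta/N)$. Hence the index in part 3 is $i=Nz+p$, where
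$$z=\Big\lfloor\frac{\eta-\xi}{m+\Delta}\Big\rfloor,\qquad p=\min\Big\{N-1,\Big\lfloor\frac{\eta-\xi-z(m+\Delta)}{B+\Delta/N}\Big\rfloor\Big\}.$$
Thus $R$ is evaluated with a constant number of arithmetic and rounding operations.

### 3.2 The lifting

Let $m_k=\delta_0+\dots+\delta_k$. For $0\le j\le k<n$, let $R_{kj}$ be the rounded maximum with $(\Delta,m,\mu)=(\delta_{k+1},m_k,m_j)$. Define
$$M_{nj}(u)=u_j\quad(0\le j\le n),\qquad M_{kj}(u)=R_{kj}\big(M_{k+1,j}(u),\,M_{k+1,k+1}(u)\big),$$
$$\phi^*(u)=\frac1D\big(M_{00}(u)-\delta\cdot u\big).$$
The computation uses $n(n+1)/2$ rounded maxima and is displayed in Table 1.

**Table 1: Algorithm to evaluate $\phi^*(u)$**

| Step | Action |
|---|---|
| 1 | Set $M_0\leftarrow0$ and $M_j\leftarrow u_j$ for $j=1,\dots,n$. |
| 2 | For $k=n-1,\dots,0$ and $j=0,\dots,k$, set $M_j\leftarrow R_{kj}(M_j,M_{k+1})$. |
| 3 | Return $(M_0-\delta\cdot u)/D$. |

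**Theorem 6.** *For every $n\ge1$ and all real $0<r_1<\dots<r_n<1$, the pair $(\phi^*,\pi^{\rm MIX})$ is an extreme inequality for $MI(I^n,\mathbb R^n,r)$.*

*Proof.* We prove three claims by downward induction on $k$. Each is immediate for $k=n$. In the inductive steps, write $\xi=M_{k+1,j}(u)$ and $\eta=M_{k+1,k+1}(u)$.

Claim 1: $M_{kj}$ is subadditive, and $M_{kj}(u)\le\max_{0\le i\le n}u_i$. Locally, $M_{kj}$ is obtained by taking minima and maxima of finitely many functions $u_i+\text{constant}$. This follows from Definition 4 and part 1 of Lemma 5.

Claim 2: $M_{kj}(u+z)=M_{kj}(u)+m_kz_j+\sum_{i>k}\delta_iz_i$ for $z\in\mathbb Z^n$. Let $s$ be the increment claimed. By induction, replacing $u$ by $u+z$ changes the two arguments of $R_{kj}$ to
$$\xi+s+\delta_{k+1}(z_j-z_{k+1})\qquad\text{and}\qquad\eta+s-m_k(z_j-z_{k+1}).$$
Now apply part 2 of Lemma 5.

Claim 3: $M_{kj}(u)+M_{kj}(r-u)=r_j+r_n-r_k$. Let $s=r_j+r_n-r_{k+1}$. By induction, the two arguments at $r-u$ are $s-\xi$ and $r_n-\eta$. We have $r_n-s=r_{k+1}-r_j=\delta_{k+1}+m_k-m_j$. Parts 2 and 4 of Lemma 5 therefore give
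$$M_{kj}(r-u)=s+R_{kj}(-\xi,\ r_{k+1}-r_j-\eta)=s+\delta_{k+1}-M_{kj}(u).$$
Since $s+\delta_{k+1}=r_j+r_n-r_k$, the claim is proved.

Take $k=j=0$. Claim 2 shows that $\phi^*$ is periodic. Claim 3 gives $\phi^*(u)+\phi^*(r-u)=(r_n-\delta\cdot r)/D=1$. By Claim 1, $\phi^*$ is subadditive, lies below $\pi^{\rm MIX}$, and is piecewise linear with gradients among those of $\pi^{\rm MIX}$. Proposition 2 completes the proof. ∎

A minimal function for the pure integer problem is a facet if it is piecewise linear, has at most $n+1$ slopes, and does not factor through a linear map of smaller rank [5]. Since $\phi^*=\pi^{\rm MIX}$ near the origin by Theorem 1, $\phi^*$ is also such a facet.

### 3.3 Comparison with known liftings

Let $n=2$ and $r_1+r_2\le1$, that is, $\delta_1\le\delta_0$. The function of Dey and Wolsey is
$$\phi^a(u)=\inf_{k\in\mathbb Z_+}\{\phi^{\rm MIX}(u-ka)+k\gamma\},\qquad a=\Big(-\frac{\delta_2}2,\ \delta_1+\frac{\delta_2}2\Big),\qquad\gamma=\frac{\delta_0\delta_2}{2D}.$$
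It is a minimal lifting [11, Propositions 20 and 22]. Any minimal lifting $\phi$ with $\phi(a)\le\gamma$ lies below $\phi^a$ by subadditivity, and so equals $\phi^a$.

**Proposition 7.** *If $n=2$ and $r_1+r_2\le1$, then $\phi^*=\phi^a$.*

*Proof.* Both $R_{10}$ and $R_{11}$ have $N=2$ and $\alpha_i=i\delta_2/2$. We have $\beta_1=-\delta_1$ for the first and $\beta_1=0$ for the second. Part 3 of Lemma 5 applies with $i=1$ and gives $M_{10}(a)=M_{11}(a)=\delta_2/2$. Since $R_{00}(0,0)=0$, we obtain $M_{00}(a)=\delta_2/2$. Hence $D\phi^*(a)=\delta_2/2-\delta\cdot a=\delta_0\delta_2/2$. ∎

When all $\delta_i$ are small, the strengthening nearly halves the average coefficient.

**Proposition 8.** *The mean of $\phi^*$ over $I^n$ is $1/2$. The mean of $\phi^{\rm MIX}$ is at least $1-16\big(\sum_{i=0}^n\delta_i^2\big)^{1/2}$.*

*Proof.* The first statement follows from symmetry. For the second, let $\theta_0,\dots,\theta_n$ be independent and uniform on $[0,1)$. Then $u=(\theta_i-\theta_0)_{i\ge1}$ is uniform on $I^n$. Put $F(s)=\sum_{i:\theta_i\le s}\delta_i$ and $\epsilon=\sup_{0\le s\le1}|F(s)-s|$.

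Since $D\pi^{\rm MIX}(w)=\sum_i\delta_i(\max_jw_j-w_i)$, there is $s\in[0,1)$ with
$$D\phi^{\rm MIX}(u)\ge\sum_i\delta_i\{s-\theta_i\}=s-F(s)+\int_0^1F\ \ge\ \frac12-2\epsilon,$$
where braces denote the fractional part. As $D=\sum_{i<j}\delta_i\delta_j\le1/2$, we get $\phi^{\rm MIX}(u)\ge1-4\epsilon$.

By symmetrization, $\mathbb E\epsilon$ is at most twice the expected maximum absolute partial sum of a walk with independent steps $\pm\delta_i$. By Doob's $L^2$ inequality, that expectation is at most $2(\sum\delta_i^2)^{1/2}$. ∎

## 4 All Minimal Liftings for Two Rows

From now on $n=2$ and $P$ is a *Type 3 triangle*. This means that $P$ contains exactly three points $v^0,v^1,v^2$ of $r+\mathbb Z^2$, one in the relative interior of each side. The two-row mixing inequality is an example [11]. Indices are taken modulo 3. Define
$$\phi^+(u)=\min_{z\in\mathbb Z^2}\pi(u+z),\qquad\phi^-(u)=1-\phi^+(r-u).$$
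Validity gives $\phi^-\le\phi^+$, and every minimal lifting lies between these two functions.

### 4.1 Coordinates

For numbers $\kappa_i>0$ to be chosen, consider the linear isomorphism
$$X(w,h)=\big(\kappa_i(h-c^i\cdot w)\big)_{i=0,1,2}$$
from $\mathbb R^2\times\mathbb R$ to $\mathbb R^3$. Write its inverse as $x\mapsto(w(x),h(x))$. Then $x\ge0$ if and only if $h(x)\ge\pi(w(x))$. Moreover $h(x)=\lambda\cdot x$ for a positive vector $\lambda$.

We regard graphs and epigraphs as subsets of $\mathbb R^3$ through $X$. The notation $x<y$ means strict inequality in every coordinate. Let $\mathbf 1=(1,1,1)$, $L=X(\mathbb Z^2,0)$ and $\nu^s=X(v^s,1)$.

**Proposition 9.** *The labels and the $\kappa_i$ can be chosen so that, for some $t_0,t_1,t_2>0$ and $g_i=t_ie_i-e_{i+1}$,*
$$\nu^{i+2}=\mathbf 1+g_i+g_{i+1},\qquad L=\Big\{\sum_ib_ig_i\ \Big|\ b\in\mathbb Z^3,\ \sum_ib_i=0\Big\}.$$
*For the mixing inequality, $\kappa_i=D/\delta_{i-1}$ and $t_i=\delta_{i+1}/\delta_{i-1}$.*

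*Proof.* We have $\nu^i_i=0$ and $\nu^i_j>0$ for $j\ne i$. For $\{i,j,k\}=\{0,1,2\}$, the point $v^j+v^k-v^i$ is outside $P$. So $\nu^j+\nu^k-\nu^i$ has a negative coordinate, which is not coordinate $i$.

Thus for each $i$ there is $j\neq i$ with $\nu^i_j>\nu^k_j$, where $k$ is the third index. The same $j$ cannot serve both $i$ and $k$, so $i\mapsto j$ is a cyclic permutation. After relabelling, $\nu^{i-1}_i>\nu^{i+1}_i$ for all $i$. Choose $\kappa_i$ to make the difference $1$, and put $t_i=\nu^{i+1}_i$. This gives the first formula.

The triangle $v^0v^1v^2$ contains no other point of $r+\mathbb Z^2$, so its edge vectors generate $\mathbb Z^2$. This gives the second formula.

For the mixing inequality, $D(1-c^i\cdot v^s)$ equals $1-\delta_i$ for $s=i-1$ and $\delta_{i+1}$ for $s=i+1$. The difference is $\delta_{i-1}$. ∎

Geometrically, $t_i\ge1$ says that the distances of $v^{i-1}$ and $v^{i+1}$ from the line through side $i$ differ by a factor of at most 2.

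Put $g=g_0$ and $\rho=\nu^0$. Modulo $L$ we have $g_i\equiv g$ and $\rho\equiv\mathbf 1+2g$. The set $E=\mathbb R^3_++L$ is the epigraph of $\phi^+$, and $\rho-E$ is the hypograph of $\phi^-$.

### 4.2 The region between the two bounds

**Lemma 10.** *For $k=0,1$, the set $\rho-kg+L$ contains no strictly positive vector. For $k=2$, the only one is $\mathbf 1$. For $k=3$, they are the vectors $\mathbf 1-g_i$ with $t_i<1$.*

*Proof.* The elements of this set are $\mathbf 1-\sum b_ig_i$ with $b\in\mathbb Z^3$ and $\sum b_i=k-2$. Coordinate $i$ is $1+b_{i-1}-t_ib_i$. If it is positive and $b_{i-1}\le-1$, then $b_i\le-1$. So for a positive vector, either all $b_i\le-1$ or all $b_i\ge0$. Since $\sum b_i\ge-2$, the second alternative holds, and the result follows. ∎

Let $Q=(0,1)^3$. The next lemma has a discrete counterpart in Herzog's description of semigroups with three generators [17]. Its proof uses the reduced representatives familiar from chip-firing [1].

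**Lemma 11.** *The region strictly between the graphs of $\phi^-$ and $\phi^+$ is the union of the cubes $g+Q+\ell$, $\ell\in L$. Points of different cubes are incomparable in the coordinatewise order.*

*Proof.* The region is the complement of $E\cup(\rho-E)$.

Claim 1: If $x\notin E$, then $x<\rho+\ell$ or $x<\mathbf 1+g+\ell$ for some $\ell\in L$. The lattice $L$ spans the plane $\lambda\cdot x=0$. So we may replace $x$ by an element of $x+L$ that maximizes $x_0$ subject to $x_1,x_2\ge0$. Then $x_0<0$. Adding any of the lattice vectors
$$g_0-g_1=(t_0,-1-t_1,1),\quad g_1-g_2=(1,t_1,-1-t_2),\quad g_0-g_2=(1+t_0,-1,-t_2)$$
would increase $x_0$. Hence $x_1<1+t_1$ and $x_2<1+t_2$, and in addition $x_2<t_2$ or $x_1<1$. Therefore $x<(0,1+t_1,t_2)=\rho$ or $x<(0,1,1+t_2)=\mathbf 1+g_2$. This proves the claim.

Suppose that neither $x$ nor $\rho-x$ is in $E$. Applying Claim 1 to both gives $g+\ell'<x<\mathbf 1+g+\ell$ with $\ell,\ell'\in L$. Then $\mathbf 1+\ell-\ell'>0$, so $\ell=\ell'$ by Lemma 10 with $k=2$. The same argument proves the statement on incomparability.

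Conversely, let $q\in Q$. If $g+q\ge\ell$ for some $\ell\in L$, then $\mathbf 1+g-\ell>0$, which contradicts Lemma 10 with $k=1$. Hence $g+q\notin E$. Since $\rho-(g+q)\equiv g+(\mathbf 1-q)$, we also have $g+q\notin\rho-E$. ∎

### 4.3 The description

**Definition 12** (Self-dual upper set)**.** *A relatively closed set $U\subseteq Q$ is a self-dual upper set if*

- *$q\in U$ and $q\le q'\in Q$ imply $q'\in U$, and*
- *for $q\in Q$, we have $q\in U$ if and only if $\mathbf 1-q\notin\operatorname{int}U$.*

*For such a set, let $\Gamma_U=E\cup(g+U+L)$ and $\phi_U(w)=\inf\{h\mid X(w,h)\in\Gamma_U\}$.*

Let $\Psi(\pi)$ be the set of symmetric functions $\phi$ on $I^2$ with $\phi(0)=0$ and $\phi(u+w)\le\phi(u)+\pi(w)$ for all $u,w$. By Proposition 2, $\Phi(\pi)$ consists of the subadditive members of $\Psi(\pi)$.

**Theorem 13.** *Let $P$ be a Type 3 triangle. The map $U\mapsto\phi_U$ is a bijection from the self-dual upper sets onto $\Psi(\pi)$. The function $\phi_U$ is a minimal lifting if and only if there are no $i\in\{0,1,2\}$ and $q,q',q''\in U$, not necessarily distinct, with*
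$$q+q'+q''<(1-t_i)e_i+2e_{i+1}+e_{i+2}.\tag{2}$$
*In particular, $\Phi(\pi)=\Psi(\pi)$ if and only if $t_0,t_1,t_2\ge1$.*

*Proof.* Claim 1: $\phi_U\in\Psi(\pi)$. A point that is at least as large as a point of $g+U$ is not in $\rho-E$, because $\rho-E$ is closed downwards. By Lemma 11 it lies in $E$ or in the same cube, and hence in $\Gamma_U$. Thus $\Gamma_U+\mathbb R^3_+\subseteq\Gamma_U$, which gives $\phi_U(u+w)\le\phi_U(u)+\pi(w)$.

Also $\phi^-\le\phi_U\le\phi^+$, and both bounds vanish at $0$. Symmetry is clear wherever the bounds agree. Elsewhere, the points $X(w,h)$ with $\phi^-(w)<h<\phi^+(w)$ lie in a single cube. Such a point corresponds to a point of $U$ exactly when $h\ge\phi_U(w)$, and to a point of $\operatorname{int}U$ exactly when $h>\phi_U(w)$. Since $\rho-(g+q)\equiv g+(\mathbf 1-q)$, self-duality says that
$$h\ge\phi_U(w)\iff 1-h\le\phi_U(r-w)$$
for all these $h$. Hence $\phi_U(w)+\phi_U(r-w)=1$.

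Claim 2: The map is a bijection. The proof of Claim 1 shows that $\phi_U$ determines $U$. Any $\phi\in\Psi(\pi)$ is continuous and lies between $\phi^-$ and $\phi^+$. The set $U=\{q\in Q\mid g+q\in\operatorname{epi}\phi\}$ is then a self-dual upper set, and $\phi=\phi_U$ by Lemma 11.

Claim 3: $\phi_U$ fails to be subadditive if and only if (2) has a solution. By symmetry, failure means that $\phi_U(u)+\phi_U(v)+\phi_U(r-u-v)<1$ for some $u,v$. Since $\Gamma_U$ is closed upwards, this is equivalent to
$$x+y+z<\rho+\ell\qquad\text{for some }x,y,z\in\Gamma_U\text{ and }\ell\in L.$$

If $z\in E$, then $y<\rho+\ell'-x$ for some $\ell'\in L$. So $\rho+\ell'-x$ lies strictly above the graph while $x$ lies on or above it, contradicting symmetry. Therefore all three points lie in $g+U+L$. The condition now says that $q+q'+q''$ is strictly below a vector of $\rho-3g+L$. That vector is positive, so by Lemma 10 it is some $\mathbf 1-g_i$. This is (2).

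Finally, (2) has no solution when $t_i\ge1$. When $t_i<1$, it has a solution in $U=\{q\in Q\mid q_{i+1}\ge1/2\}$. ∎

A *plane partition* in a box is a downward closed set of unit cells of the box. It is *self-complementary* if reflection in the centre of the box maps it onto its complement.

**Corollary 14.** *Suppose that $t_{j-1}\ge1$. For a two-row mixing inequality this always holds for some $j$. Then every self-dual upper set contained in $\{q_j\ge1/3\}$ gives a minimal lifting. Moreover, the self-complementary plane partitions in any given box yield distinct extreme liftings.*

*Proof.* For mixing inequalities $t_0t_1t_2=1$, so some $t_i\ge1$. Condition (2) has no solution for $i=j-1$. For the other two values of $i$, it requires $q_j+q'_j+q''_j<1$.

Given a self-complementary plane partition, scale its box onto the slab $1/3\le q_j\le2/3$ of the cube. Let $U$ consist of the closed cells outside the partition together with $\{q_j\ge2/3\}$, all intersected with $Q$. This is a self-dual upper set. Its boundary is made of rectangles parallel to the coordinate planes, so the gradients of $\phi_U$ are among the $c^i$. Apply Proposition 2. ∎

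The simplest examples are the half-cubes $U_j=\{q\in Q\mid q_j\ge1/2\}$. By the above, $\phi_{U_j}$ is a minimal lifting if and only if $t_{j-1}\ge1$.

For the mixing inequality, the condition $t_2\ge1$ is exactly $r_1+r_2\le1$. Under it, $X(a,\gamma)=g_1+e_0/2$, so $\phi_{U_0}(a)\le\gamma$. Therefore $\phi^a=\phi_{U_0}$: the function of Dey and Wolsey is a half-cube.

## 5 Extreme and Optimal Liftings for Two Rows

Throughout this section $t_0,t_1,t_2\ge1$, so that $\Phi(\pi)=\Psi(\pi)$. Among mixing inequalities, this holds exactly for $r=(1/3,2/3)$.

### 5.1 Extreme liftings

For $\phi\in\Phi(\pi)$ and $u,v\in I^2$, let
$$\sigma(u,v)=\phi^+(v-u)-\phi(v)+\phi(u)\ge0.$$
Let $d_\phi(u,v)$ be the infimum of $\sum_k\min\{\sigma(u^k,u^{k+1}),\sigma(u^{k+1},u^k)\}$ over all finite chains from $u$ to $v$. This is a pseudometric. The following criterion adapts Farmer's characterization of extreme Lipschitz functions [13].

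**Theorem 15.** *Let $t_0,t_1,t_2\ge1$. A minimal lifting $\phi$ is extreme if and only if $d_\phi(u,r-u)=0$ for all $u\in I^2$.*

*Proof.* Both $\phi+\psi$ and $\phi-\psi$ lie in $\Psi(\pi)$ if and only if
$$\psi(0)=0,\qquad\psi(r-u)=-\psi(u),\qquad|\psi(u)-\psi(v)|\le d_\phi(u,v)\qquad\forall u,v.$$
The first condition follows from the other two, since $\sigma(0,r)=0$. If $d_\phi(u,r-u)=0$ for all $u$, these conditions force $\psi=0$.

Conversely, $\sigma(r-v,r-u)=\sigma(u,v)$, so the reflection $u\mapsto r-u$ preserves $d_\phi$. Hence $\psi(v)=\frac12\big(d_\phi(v,u)-d_\phi(v,r-u)\big)$ satisfies the conditions. It is nonzero if $d_\phi(u,r-u)>0$. ∎

### 5.2 Tilings

Let $r=(1/3,2/3)$ and $\pi=\pi^{\rm MIX}$. Then
$$w(e_0)=\tfrac13(1,1),\qquad w(e_1)=\tfrac13(-1,0),\qquad w(e_2)=\tfrac13(0,-1),$$
and $\pi(w(e_i))=1/3$. All minimal liftings equal $\phi^{\rm MIX}$ outside the interior of the hexagon $H=w(g+[0,1]^3)$ and its integer translates. Modulo $\mathbb Z^2$, the map $u\mapsto r-u$ is the central reflection of $H$.

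Subdivide $H$ into $6m^2$ triangles with edge vectors $w(e_i)/m$. Let $\Phi_m$ be the set of minimal liftings that are affine on each of these triangles. A *lozenge* is a pair of triangles sharing an edge. A *ring* is a cycle in the adjacency graph of the triangles that the central reflection maps onto itself. The correspondence below uses the height functions of lozenge tilings [21].

**Theorem 16.** *Let $r=(1/3,2/3)$ and $m\ge1$. The extreme liftings of $\pi^{\rm MIX}$ in $\Phi_m$ are in bijection with the centrally symmetric decompositions of $H$ into lozenges and rings. Those with three slopes correspond to the decompositions without rings. For $m=2k$, the number with three slopes is*
$$\Big(\prod_{i,j,l=1}^k\frac{i+j+l-1}{i+j+l-2}\Big)^2=4,\ 400,\ 960400,\ \dots$$

*Proof.* Orient each grid edge $uv$ so that $v-u=w(e_i)/m$. Define its slack as $m\big(\pi(v-u)-\phi(v)+\phi(u)\big)$. On each triangle the three slacks sum to $1$. They are the barycentric coordinates of the gradient with respect to $c^0,c^1,c^2$.

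Claim 1: The slacks identify $\Phi_m$ with the polytope of centrally symmetric fractional perfect matchings of the adjacency graph. For $\phi\in\Phi_m$ the slacks are nonnegative and centrally symmetric. They vanish on the boundary of $H$, because the graph of $\phi$ over that boundary consists of edges of the cube.

Conversely, any such slack vector can be integrated over $H$ to a function that is affine on each triangle and agrees with $\phi^{\rm MIX}$ on the boundary. This function is symmetric, and its gradients lie in $\operatorname{conv}\{c^0,c^1,c^2\}$. Extended by $\phi^{\rm MIX}$, it belongs to $\Psi(\pi)=\Phi(\pi)$.

Claim 2: The vertices of $\Phi_m$ correspond to the stated decompositions. The centre of $H$ is a grid vertex, so the reflection fixes no triangle and no edge. Hence $\Phi_m$ is the fractional perfect matching polytope of the quotient graph. By [2], the vertices of such a polytope are the covers by disjoint edges of weight $1$ and odd cycles of weight $1/2$. The reflection exchanges the two colour classes of the bipartite adjacency graph. So the odd cycles of the quotient are exactly the images of rings.

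Claim 3: Every vertex $\phi$ of $\Phi_m$ is extreme in $\Phi(\pi)$. Suppose that $\phi\pm\psi\in\Phi(\pi)$. The grid values of $\phi\pm\psi$ define symmetric fractional perfect matchings, so $\psi$ vanishes at all grid vertices. If a side of a triangle has slack zero, then $\phi(v)-\phi(u)=\pi(v-u)$ along every parallel segment in that triangle. Thus $\psi$ is constant on each such segment. A triangle in a lozenge has two such sides, so $\psi=0$ on it.

Now consider a ring, drawn as a simple closed curve through its triangles. Each grid edge that it crosses has one endpoint inside the curve and one outside. Parametrize these edges by $s\in[0,1]$, starting from the inner endpoint. In each triangle of the ring, the uncrossed side has slack zero. The segments parallel to it join points with equal $s$.

So $\psi$ depends only on $s$ throughout the ring. The central reflection preserves the inside of the curve, and hence preserves $s$. It also changes the sign of $\psi$. Therefore $\psi=0$ on the ring, which proves the claim.

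An extreme lifting in $\Phi_m$ is clearly a vertex of $\Phi_m$. The gradients $c^0,c^1,c^2$ always occur near the origin, and a ring introduces further gradients. Finally, centrally symmetric lozenge tilings correspond to self-complementary plane partitions in the $m\times m\times m$ box. The displayed count of these is Stanley's formula [20]. ∎

### 5.3 The strongest lifting

Every minimal lifting has mean $1/2$, so a finer measure of strength is needed. Basu, Conforti, Di Summa and Zambelli [3] propose to maximize the volume cut off from the nonnegative orthant. For the infinite group this becomes the problem of minimizing $\int\log\phi$. We solve this problem with the continuous coefficients fixed.

**Theorem 17.** *Let $t_0,t_1,t_2\ge1$. Let $f$ be concave and continuously differentiable on $[0,1]$, or let $f=\log$. Then the minimum of $\int_{I^2}f(\phi(u))\,du$ over $\Phi(\pi)$ is attained at one of the three half-cubes. For the mixing inequality with $r=(1/3,2/3)$, it is attained at $\phi^a$ for every such $f$.*

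*Proof.* We have $3h(g)=\sum_i(t_i-1)\lambda_i\ge0$ and $h(g+\mathbf 1)=1-h(g)$. So $0<h<1$ on $g+Q$. The function $\omega(q)=f'(h(g+q))$ is integrable and nonincreasing on $Q$. By Lemma 11 and a change of variables,
$$\int_{I^2}\big(f(\phi^+)-f(\phi_U)\big)=C\int_U\omega,$$
where $C>0$ does not depend on $U$. We must therefore maximize $\int_U\omega$.

Cut $Q$ into eight octants, indexed by $\varepsilon\in\{0,1\}^3$. Let $p_\varepsilon$ be the fraction of octant $\varepsilon$ that lies in $U$, and let $\omega_\varepsilon$ be the mean of $\omega$ on that octant. The relative boundary of $U$ is a Lipschitz graph and has measure zero. Thus $p_\varepsilon+p_{\mathbf 1-\varepsilon}=1$. The centre $o$ of $Q$ belongs to $U$, so $p_{\mathbf 1}=1$.

Claim 1: $p_{e_0}+p_{e_1}+p_{e_2}\le1$. For $y\in(0,1/2)^3$, let $T_i(y)=o+y_ie_i-\sum_{j\ne i}y_je_j$. For $i\ne j$ we have $T_i(y)\le\mathbf 1-T_j(y)$. Hence $T_i(y)\in U$ implies $T_j(y)\notin\operatorname{int}U$. For almost every $y$, at most one of the three points $T_i(y)$ is therefore in $U$. This proves the claim.

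Harris's inequality [16] states that a nondecreasing and a nonincreasing function are nonpositively correlated under a product measure. Applying it in each octant gives
$$8\int_U\omega\le\sum_\varepsilon p_\varepsilon\omega_\varepsilon=\omega_{\mathbf 1}+\sum_i\omega_{\mathbf 1-e_i}+\sum_ip_{e_i}(\omega_{e_i}-\omega_{\mathbf 1-e_i}).$$
Since $\omega_{e_i}\ge\omega_{e_i+e_{i+1}}$, the three differences in the last sum add up to a nonnegative number. Choose $j$ for which the difference is largest. By Claim 1, the last sum is at most $\omega_{e_j}-\omega_{\mathbf 1-e_j}$. Equality holds throughout for $U=U_j$.

For $r=(1/3,2/3)$ the three $\lambda_i$ are equal. So the three half-cubes give the same value, and $\phi_{U_0}=\phi^a$. ∎

## 6 Discussion

Section 3 shows that explicit extreme strengthenings of mixing inequalities exist for any number of rows. The function $\phi^*$ applies to any $n$ tableau rows with integer basic variables whose right-hand sides have distinct nonzero fractional parts. It requires no lifting problem to be solved and no rationality assumption. Subadditivity is inherited from a single two-variable operation, so no case analysis over the cells of the function is needed.

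For two rows, Theorem 13 reduces subadditivity to three conditions on a cube. It explains the hypothesis $r_1+r_2\le1$ of [11] as the exact condition under which one particular half-cube is admissible. It also places that function among infinitely many extreme liftings with the same continuous part.

Two questions remain. Theorems 15 and 17 assume $t_0,t_1,t_2\ge1$. Without this assumption the conditions (2) restrict $U$, and we do not characterize the extreme liftings or identify the strongest one. For three or more rows we have constructed one extreme lifting, but we have not described all minimal liftings.
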